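# NEAR-OPTIMAL PRIORITY RULES AND GROWTH EXPONENTS FOR MIXING OPEN BANDIT PROCESSES WITH TIME-BACKWARD EFFECTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an open bandit process with time-backward effects, an operation may raise the value of all later rewards. If such bonuses outweigh discounting, the infinite-horizon value is infinite and the Gittins theory no longer says what to do. We treat this regime, and the undiscounted one, over an arbitrary finite number $T$ of operations. We assume that the process is supercritical and that the types of descendants satisfy two-sided density bounds (mixing). We also assume a nondegeneracy condition, which is automatic when the types fill a cube and the model is Lipschitz in the type. We construct one priority rule, independent of $T$, whose expected discount multiplier after $T$ operations is within a constant factor of the optimum for every $T$. Without discounting, the corresponding rule earns the optimal total reward up to an additive constant. We determine the optimal values to the same accuracy. If the index has a regular density at its critical level, they are of order $\rho^TT^{-\gamma}$ and equal to $\lambda T-\kappa\log T+O(1)$, respectively, with explicit $\gamma$ and $\kappa$. Every $\gamma\in(0,1)$ occurs.

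*Keywords:* Open bandit process; generalized bandit process; negative duration; priority scheduling; finite horizon; convex minorant

2020 Mathematics Subject Classification: Primary 90B36; 90C40; Secondary 60J80

## 1. Introduction

In an open (or branching) bandit process, the operated arm is replaced by a random set of new arms. Whittle (1981) and Weiss (1988) proved that the Gittins index rule maximizes the expected discounted reward over an infinite horizon. Lai and Ying (1988) studied the limit of vanishing discounting under stability conditions. Nash (1980) let idle arms multiply the reward of the active one, and Crosbie and Glazebrook (2000) extended his model to branching arms of finitely many types.

Wu and Zhou (2013) brought these models together by allowing uncountably many types and durations $V$ of either sign. A negative duration represents a bonus on all later rewards. They proved the index theorem under the condition $\sup_u\mathbb E_u[\beta^V]<1$, where $\beta$ is the discount factor. They also showed that without such a condition the index rule may collect bonuses forever and fail to be optimal. This raises the question of how to operate a system whose bonuses outweigh its discounting. The question has to be posed over a finite horizon, where index rules are in general not optimal (see Gittins *et al.* (2011)).

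We show that, for mixing open bandits, a single priority rule solves all the finite-horizon problems at once, up to a constant. The contributions are as follows. All of them require the mixing condition (Assumption 2.1), and (ii)–(iv) also require nondegeneracy (Assumption 2.2). The latter holds for every Lipschitz model on a cube.

(i) We construct a *critical index*. It is the net worth of operating an arm divided by the arm's reproductive value, both computed at the price of time at which the arms worth operating form a critical branching process (Proposition 2.1).

(ii) For every horizon, the critical index rule is within a constant factor of the best policy, even though that policy may use its knowledge of the horizon (Theorem 3.1). We do not assume $\mathbb E_u[\beta^V]<1$. The result carries over to Nash's generalized branching bandit (Theorem 4.1).

(iii) Without discounting, the critical index rule has bounded regret at all horizons, although the population of arms grows without bound (Theorem 3.2). The same holds for all nonincreasing discount sequences simultaneously.

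(iv) We find the optimal values up to constants. For an index with a regular density, they contain a factor $T^{-\gamma}$ or a term $-\kappa\log T$ (Corollary 4.1). The exponent $\gamma$ takes every value in $(0,1)$. Neither correction appears in a nondegenerate model with finitely many types.

We do not claim exact optimality, and our constants depend on the model. Mixing excludes closed bandits and deterministic transitions in a continuum of types.

Several earlier results are related. Rothblum and Whittle (1982) studied optimal growth of controlled branching chains in which all individuals reproduce together, so that no scheduling problem arises. Atar *et al.* (2013) studied risk-sensitive queueing control to exponential order, and Harlev *et al.* (2025) used a Gittins index with a negative discount rate to optimize response-time tails. Aldous (1992) found the linear speed of greedy search on a random tree. In the simplest case our rule is invasion percolation on a tree (Angel *et al.* (2008)). The contrast in (iv) resembles that between bounded and logarithmic regret in the multisecretary problem (Arlotto and Gurvich (2019), Bray (2019)), where the supply of items does not depend on the decisions. We know of no earlier result of the accuracy in (ii)–(iv) for supercritical open bandits with a continuum of types.

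The proof borrows three devices. Integration over index levels goes back to Whittle (1981), and is used for queues by Scully *et al.* (2020). Exponential tilting and reflection of a workload are standard in queueing control. The law of the convex minorant of a random walk is taken from Abramson *et al.* (2011). The main new step is a comparison of the loss of an *arbitrary* policy with a single Gaussian functional. Its error is integrable over the levels and stays under control after exponential weighting.

Section 2 sets up the model and defines the index. Section 3 contains the main theorems and their proofs. Section 4 gives the exponents and treats the generalized branching bandit.

## 2. Formulation and preliminaries

We use the model of Wu and Zhou (2013), with rounds numbered from 1.

- *States.* Types belong to a standard Borel space $S$. A state is a finite multiset $\boldsymbol n$ of types. We write $|\boldsymbol n|$ for its size, $\boldsymbol n(B)$ for the number of its members in $B$, and $\langle\boldsymbol n,f\rangle=\sum_{v\in\boldsymbol n}f(v)$. The initial state $\boldsymbol n_0$ is fixed and nonempty, and $\boldsymbol n_t$ is the state after round $t$.

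- *Actions.* In round $t$ the server operates one available arm, of type $u_t$, and collects $R(u_t)$, where $R$ is bounded and measurable. The arm is replaced by a nonempty finite multiset $\boldsymbol w_t$ of descendants, and the clock moves by a real duration $V_t$. Given the past, $(V_t,\boldsymbol w_t)$ has law $\mathbb P_{u_t}$. Idle arms do not change. Put $D_t=V_1+\dots+V_t$.

- *Policies.* A policy $\pi$ may use the whole history, independent randomization, and the horizon $T$.

- *Objectives.* In the *growth problem* we maximize $\mathbb E_\pi[\beta^{D_T}]$, where $\beta\in(0,1)$. This also controls the discounted reward $\sum_t\beta^{D_{t-1}}R(u_t)$; see Corollary 4.2. In the *additive problem* we maximize $\mathbb E_\pi[\sum_{t=1}^TR(u_t)]$.

The two problems are treated together. Let $Q_u(\cdot)=\mathbb E_u[\beta^V;\boldsymbol w\in\cdot\,]$ in the growth problem and $Q_u(\cdot)=\mathbb P_u(\boldsymbol w\in\cdot\,)$ in the additive problem.

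**Assumption 2.1.** *There are a probability measure $\nu$ on $S$ and a constant $C_0$ such that, for every $u\in S$,*

(a) $Q_u(|\boldsymbol w|\ge2)\ge1/C_0$;

(b) $\int\boldsymbol w(B)\,Q_u(\mathrm d\boldsymbol w)\ge\nu(B)/C_0$ *for all measurable $B$;*

(c) *for each $k\ge1$, the restriction of $Q_u$ to $\{|\boldsymbol w|=k\}$, with the descendants listed in random order, has a density at most $C_0^k/k!$ with respect to $\nu^{\otimes k}$.*

**Remark 2.1.** Condition (a) makes the population supercritical. Conditions (b) and (c) are a form of the positivity condition used for general branching processes (Harris (1963, Chapter III)). The duration, the number of descendants and their types may depend on one another and on the parent. Poisson tails are allowed.

Below, $c$ and $C$ denote positive constants that may change from line to line. They depend only on the model and on $\boldsymbol n_0$, and never on $T$ or the policy. We write $x\asymp y$ for $cy\le x\le Cy$, and $\|\cdot\|$ for the supremum norm. All functions on $S$ are measurable.

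For bounded $g$, define
$$
F(g)(u)=\log\int \mathrm e^{\langle\boldsymbol w,g\rangle}Q_u(\mathrm d\boldsymbol w)
\quad\text{or}\quad
F(g)(u)=R(u)+\int\langle\boldsymbol w,g\rangle Q_u(\mathrm d\boldsymbol w)
$$
in the growth and additive problems, respectively. In the growth problem let $\mathbb P^g_u$ have density $\beta^V\mathrm e^{\langle\boldsymbol w,g\rangle-F(g)(u)}$ with respect to $\mathbb P_u$. In the additive problem let $\mathbb P^g_u=\mathbb P_u$. Put $K_g(u,B)=\mathbb E^g_u[\boldsymbol w(B)]$.

The map $F$ is increasing and convex. For fixed bounded $g\ge0$, Assumption 2.1 gives
$$
c\nu\le K_g(u,\cdot)\le C\nu,\qquad K_g1\ge1+c,\qquad F(g+f)=F(g)+K_gf+O(\|f\|^2), \tag{2.1}
$$
uniformly in $u$ and in $\|f\|\le1$.

We use the Perron–Frobenius theorem in the following form (Birkhoff (1957)). Let $c\nu\le K(u,\cdot)\le C\nu$ and $0\le\chi\le1$, with $\nu(\chi)>0$. Then $K^\chi\colon f\mapsto K(\chi f)$ has an eigenvalue $r(\chi)>0$, an eigenfunction $\phi$ with $1=\inf\phi\le\sup\phi\le C/c$, and a left eigenmeasure $\omega$ of mass one. Moreover, $r(\chi)^{-j}(K^\chi)^jf\to\phi\,\omega(f)/\omega(\phi)$ geometrically fast, uniformly over $S$ and over $\|f\|\le1$. If $\nu(\chi)=0$, set $r(\chi)=0$ and $\phi=1$.

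Applying $K^{\chi'}$ to the eigenfunction of $K^\chi$ shows that
$$
r(\chi)\le r(\chi')\le r(\chi)+C\nu(\chi'-\chi)\qquad\text{if }\chi\le\chi'. \tag{2.2}
$$

**Proposition 2.1.** *Under Assumption 2.1, the number*
$$
\lambda=\inf_{g\ge0\text{ bounded}}\ \sup_{u\in S}\{F(g)(u)-g(u)\}
$$
*is finite. There are a bounded function $h$ and $\alpha\in[0,1]$ such that, for the kernel $K=K_{h^+}$,*
$$
h=F(h^+)-\lambda\qquad\text{and}\qquad r(\mathbf 1_{\{h>0\}}+\alpha\mathbf 1_{\{h=0\}})=1. \tag{2.3}
$$

*Proof.* Suppose that $g\ge0$ is bounded and $F(g)\le g+\lambda'$, where $\lambda'\le1+\sup F(0)$. By convexity and (2.1),
$$
F(g)\ge F(0)+K_0g\ge-C+\inf g+c\nu(g).
$$
Hence $\lambda'\ge-C+c\nu(g)$. Thus $\lambda$ is finite and $\inf g\le\nu(g)\le C$.

In the additive problem this gives $F(g)\le C$. In the growth problem, the inequality $\mathrm e^{\langle\boldsymbol w,g\rangle}\ge\langle\boldsymbol w,\mathrm e^g-1\rangle$ and condition (b) give $c\nu(\mathrm e^g-1)\le\mathrm e^{\inf g+\lambda'}\le C$. Condition (c) then gives $F(g)\le C$ again.

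For $\lambda'>\lambda$ close to $\lambda$, such a function $g$ exists. The iterates of $f\mapsto(F(f)-\lambda')^+$ started from $0$ increase and stay below $g$. They converge to a fixed point, which is bounded by a constant independent of $\lambda'$. These fixed points increase as $\lambda'\downarrow\lambda$. Their limit, which we now call $g$, satisfies $g=(F(g)-\lambda)^+$. Put $h=F(g)-\lambda$.

Suppose that $r(\mathbf 1_{\{h\ge0\}})<1$. By (2.2), $r=r(\chi)<1$ for $\chi=\mathbf 1_{\{h\ge-\eta\}}$ and some $\eta>0$. Let $\phi$ be the corresponding eigenfunction and $g'=g+\varepsilon\chi\phi$. Then
$$
F(g')-\lambda=h+\varepsilon r\phi+O(\varepsilon^2).
$$
For small $\varepsilon>0$, this is at most $g'-c\varepsilon$ both on $\{\chi=1\}$ and on $\{\chi=0\}$. That contradicts the definition of $\lambda$.

Suppose instead that $r(\mathbf 1_{\{h>0\}})>1$. Then $r=r(\chi)>1$ for $\chi=\mathbf 1_{\{h>\eta\}}$ and some $\eta>0$. For small $\varepsilon$, the function $g'=g-\varepsilon\chi\phi$ is nonnegative, and
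$$
F(g')-\lambda=h-\varepsilon r\phi+O(\varepsilon^2)\le g'-c\varepsilon.
$$
This is again a contradiction. The existence of $\alpha$ now follows from (2.2). ∎

Fix a solution $(\lambda,h,\alpha)$ of (2.3); only these two equations are used below. Write $\tilde{\mathbb P}_u=\mathbb P_u^{h^+}$.

For the analysis, mark each arm at birth independently with probability $\alpha$, and regard the mark as part of the type. This changes no optimal value, and it preserves Assumption 2.1 once $\nu$ is marked in the same way. Let $H$ consist of the types with $h>0$ and the marked types with $h=0$. Then there are a bounded function $\phi\ge1$, which does not depend on the mark, and a probability measure $\omega$, such that
$$
K(\phi\mathbf 1_H)=\phi,\qquad\omega(K(f\mathbf 1_H))=\omega(f)\quad\text{for bounded }f. \tag{2.4}
$$
Since $r(1)>1$, we have $0<\nu(H)<1$.

The *critical index* of a type is
$$
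I(u)=\frac{h(u)}{\phi(u)}.
$$
Here $h(u)$ is the net worth of operating the arm when a round costs $\lambda$, and $\phi(u)$ is its reproductive value in the critical population $H$. The *critical index rule* $\pi^*$ always operates an available arm of largest index, with ties broken arbitrarily. It uses neither the horizon nor the marks.

Fix $b>\max(1,\|I\|)$. For $0<|\delta|<b$, put $H_\delta=\{I>\delta\}$ and
$$
E_\delta=\begin{cases}H\setminus H_\delta,&\delta>0,\\ H_\delta\setminus H,&\delta<0,\end{cases}
\qquad\mu(\delta)=\omega(K(\phi\mathbf 1_{E_\delta})).
$$
Thus $\mu(\delta)$ is the rate at which reproductive value is born with index between $0$ and $\delta$. By (2.1), uniformly in $u$ and $\delta$,
$$
K(\phi\mathbf 1_{E_\delta})(u)\asymp\mu(\delta)\asymp\nu(E_\delta). \tag{2.5}
$$

**Assumption 2.2.** *There is $c_0>0$ such that $\mu(\delta)\ge c_0|\delta|$ for $0<|\delta|<b$.*

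This assumption concerns the solution of (2.3), and it can fail when there are finitely many types. For a continuum of types it follows from a condition on the data.

**Proposition 2.2.** *Let $S=[0,1]^d$, and let Assumption 2.1 hold with $\nu$ equal to Lebesgue measure. Suppose that the $k$th density in (c) is Lipschitz in $u$ with constant at most $C^k/k!$. In the additive problem suppose also that $R$ is Lipschitz. Then Assumption 2.2 holds.*

*Proof.* The function $h=F(h^+)-\lambda$ is Lipschitz, with constant $M$, say. Consider $\delta>0$. If $h\le0$ everywhere then $E_\delta=H$, which has positive measure.

Otherwise choose $u$ with $h(u)>0$. Since $\nu(H)<1$, the set $\{h\le0\}$ has positive volume. So the segments from $u$ to this set have a set of directions of positive measure. For $\delta<h(u)/2$, each segment contains a piece of length at least $\delta/M$ on which $0<h<\delta$. This piece is at distance at least $h(u)/(2M)$ from $u$. Polar coordinates give $\nu(0<h<\delta)\ge c\delta$.

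As $\phi\ge1$, the set $\{0<h<\delta\}$ is contained in $E_\delta$. Larger $\delta$ are covered by monotonicity. The case $\delta<0$ is symmetric, with $\nu(H)>0$ in place of $\nu(H)<1$. Now use (2.5). ∎

## 3. Near-optimality of the critical index

Let $N$ be a standard normal variable. Define
$$
\sigma^2=\int\widetilde{\operatorname{var}}_u\langle\boldsymbol w,\phi\mathbf 1_H\rangle\,\omega(\mathrm du),
\qquad
\psi(y)=\int_0^b\bigl(|y|-\mu(\delta\operatorname{sgn}y)\bigr)^+\mathrm d\delta,
$$
where the variance is taken under $\tilde{\mathbb P}_u$ and $\psi(0)=0$. Put
$$
\rho=\mathrm e^\lambda,\qquad
a_k=\mathbb E\exp\Bigl\{-k\psi\Bigl(\frac{\sigma N}{\sqrt k}\Bigr)\Bigr\},\qquad
Z_T=\exp\Bigl\{-\sum_{k=1}^T\frac{1-a_k}{k}\Bigr\}.
$$
Assumption 2.2 gives $\psi(y)\le y^2/(2c_0)$, so that
$$
(1+\sigma^2/c_0)^{-1/2}\le a_k\le1. \tag{3.1}
$$

**Theorem 3.1.** *In the growth problem, under Assumptions 2.1 and 2.2, there are constants $c,C>0$ such that, for every $T\ge1$,*
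$$
c\rho^TZ_T\le\mathbb E_{\pi^*}[\beta^{D_T}]\le\sup_\pi\mathbb E_\pi[\beta^{D_T}]\le C\rho^TZ_T.
$$

**Theorem 3.2.** *In the additive problem, under Assumptions 2.1 and 2.2, there is a constant $C$ such that, for every $T\ge1$, both $\mathbb E_{\pi^*}[\sum_{t\le T}R(u_t)]$ and $\sup_\pi\mathbb E_\pi[\sum_{t\le T}R(u_t)]$ are within $C$ of*
$$
\lambda T-\sum_{k=1}^T\mathbb E\,\psi\Bigl(\frac{\sigma N}{\sqrt k}\Bigr).
$$

The proofs occupy the rest of this section. We first reduce both problems to one loss and split it over index levels. We then compare each level with a Gaussian walk, and finally evaluate the Gaussian functional. Bounded horizons can be absorbed in the constants, so we take $T\ge3$.

### 3.1. The loss and its levels

Let $\tilde{\mathbb P}$ and $\tilde{\mathbb E}$ refer to the process run under the same policy, with $\tilde{\mathbb P}_u$ in place of $\mathbb P_u$. Define the *loss*
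$$
L=\langle\boldsymbol n_T,h^+\rangle+\sum_{t=1}^Th^-(u_t).
$$
It charges for good arms left unused and for bad arms operated. Every initial or newborn arm is either operated or left, so
$$
\sum_{t=1}^T\{h(u_t)-\langle\boldsymbol w_t,h^+\rangle\}=\langle\boldsymbol n_0,h^+\rangle-L.
$$
By (2.3), the two objectives are therefore
$$
\mathbb E_\pi[\beta^{D_T}]=\rho^T\mathrm e^{\langle\boldsymbol n_0,h^+\rangle}\,\tilde{\mathbb E}_\pi[\mathrm e^{-L}],
\qquad
\mathbb E_\pi\Bigl[\sum_{t\le T}R(u_t)\Bigr]=\lambda T+\langle\boldsymbol n_0,h^+\rangle-\tilde{\mathbb E}_\pi[L]. \tag{3.2}
$$
Since $h=\phi I$, we have $L=\int_{-b}^bL(\delta)\,\mathrm d\delta$, where
$$
L(\delta)=\langle\boldsymbol n_T,\phi\mathbf 1_{H_\delta}\rangle\quad(\delta>0),\qquad
L(\delta)=\sum_{t=1}^T\phi(u_t)\mathbf 1_{\{u_t\notin H_\delta\}}\quad(\delta<0).
$$

For a sequence $\zeta_t$ and an interval $A$ of rounds, write $\zeta(A)=\sum_{t\in A}\zeta_t$. The *mass* of a set of arms is the sum of their values of $\phi$. Put
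$$
X_t=\langle\boldsymbol w_t,\phi\mathbf 1_H\rangle-\phi(u_t),\qquad B^\delta_t=\langle\boldsymbol w_t,\phi\mathbf 1_{E_\delta}\rangle.
$$
By (2.4), the $X_t$ are martingale differences under $\tilde{\mathbb P}$, whatever the policy.

Let $J^+(A)$ be the mass of the $H$-arms that are born in $A$ and not operated in $A$. Let $J^-(A)$ be the mass of the arms operated in $A$, other than $H$-arms born in $A$. Then $J^+(A)-J^-(A)=X(A)$.

If $A'\subset A$, and $A''$ is the part of $A$ preceding $A'$, then
$$
J^-(A')\le J^-(A)+J^+(A'')\qquad\text{and}\qquad J^-(A'')\le J^-(A).
$$
Consequently,
$$
J^+(A')+J^-(A')\le C\Bigl\{\min(J^+(A),J^-(A))+\max_{A_1\subset A}|X(A_1)|\Bigr\}, \tag{3.3}
$$
where the maximum is over intervals.

When a level $\delta$ is fixed, $\pm$ denotes its sign. The window $A_s$ consists of the *last* $s$ rounds if $\delta>0$, and of the *first* $s$ rounds if $\delta<0$. Put
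$$
Y_s=\pm X(A_s)-B^\delta(A_s),\qquad0\le s\le T.
$$

**Lemma 3.1.** *For every policy, level and $s$,*
$$
L(\delta)+C\ge J^\pm(A_s)-B^\delta(A_s)\ge Y_s. \tag{3.4}
$$
*Under $\pi^*$,*
$$
L(\delta)\le\max_{0\le s\le T}Y_s+C. \tag{3.5}
$$

*Proof.* For $\delta>0$, an arm counted by $J^+(A_s)$ is present at the end. It lies either in $H_\delta$ or in $E_\delta$. For $\delta<0$, an arm counted by $J^-(A_s)$ is an initial arm, or was born in $A_s$ with type in $E_\delta$, or lies outside $H_\delta$. This proves the first inequality in (3.4). The second follows from $J^\pm\ge\pm X$.

Under $\pi^*$, let $t$ be the last round in which an arm outside $H_\delta$ is operated. Just before this round, no arm of $H_\delta$ is present. We balance the mass of $H_\delta$-arms. For $\delta>0$, the balance over rounds $t,\dots,T$ gives
$$
L(\delta)=Y_{T-t+1}+\phi(u_t).
$$
For $\delta<0$, the balance over rounds $1,\dots,t-1$ gives
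$$
L(\delta)\le Y_{t-1}+\phi(u_t).
$$
If there is no such round, then $L(\delta)\le Y_T+\langle\boldsymbol n_0,\phi\rangle$ for $\delta>0$, and $L(\delta)=0$ for $\delta<0$. ∎

### 3.2. Comparison with a Gaussian walk

Choose $j$ with $3\cdot2^j\le T<6\cdot2^j$. Cut the rounds into *blocks* at the times
$$
0,\ 1,\ 2,\ 4,\ \dots,\ 2^j,\ T-2^j,\ \dots,\ T-2,\ T-1,\ T.
$$
At most five blocks have length in any interval $[x,2x)$. A window $A_s$ meets only blocks of length at most $4s$.

We use Skorokhod's embedding (Hall and Heyde (1980, Appendix I)). A centred law with finite moments can be represented as $W(\tau)$, where $W$ is a Brownian motion and $\tau$ is a randomized stopping time. Here $\mathbb E\tau$ equals the variance, $\mathbb E\tau^p\le C_p\mathbb E|W(\tau)|^{2p}$, and the construction is measurable in the law.

Give each block $\Delta$ its own independent Brownian motion $W_\Delta$. In the successive rounds $t$ of $\Delta$, embed $X_t$ as the next increment of $W_\Delta$, using Brownian time $\tau_t$. Then draw $(V_t,\boldsymbol w_t)$ from $\tilde{\mathbb P}_{u_t}$ conditioned on that value of $X_t$. This realizes the controlled process under $\tilde{\mathbb P}$. If $t$ is the $i$th round of $\Delta$, put
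$$
\xi_t=W_\Delta(\sigma^2i)-W_\Delta(\sigma^2(i-1)).
$$
For every policy, $\xi_1,\dots,\xi_T$ are independent $N(0,\sigma^2)$ variables. The *past* of a block means all the randomness, including the whole Brownian paths, attached to earlier blocks.

Assumption 2.1(c) gives
$$
\sup_u\tilde{\mathbb E}_u[\mathrm e^{x|\boldsymbol w|}]<\infty\quad\text{for all }x,\qquad
\sup_u\tilde{\mathbb E}_u[\boldsymbol w(E)^2]\le C\nu(E). \tag{3.6}
$$

The conditional means of $\tau_t$ and $B^\delta_t$ depend on the type operated, and hence on the policy. The following correction limits this dependence. Let $\zeta_t$ be either $\tau_t$ or $\langle\boldsymbol w_t,\phi\mathbf 1_E\rangle$, and let $f(u_t)$ be its conditional mean. Set
$$
\bar f=\sum_{i\ge0}(K^{\mathbf 1_H})^i(f-\omega(f)).
$$
Then $\|\bar f\|\le C\|f\|$ and $\bar f-K(\bar f\mathbf 1_H)=f-\omega(f)$. Both
$$
\tilde\zeta_t=\zeta_t-f(u_t)\qquad\text{and}\qquad
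\hat\zeta_t=\zeta_t-\omega(f)+\langle\boldsymbol w_t,\bar f\mathbf 1_H\rangle-\bar f(u_t)
$$
are therefore martingale differences. When $\hat\zeta_t$ is summed over an interval $A$, an $H$-arm that is both born and operated in $A$ contributes $\bar f$ twice, with opposite signs. As $\phi\ge1$, it follows that
$$
\bigl|\zeta(A)-\omega(f)|A|-\hat\zeta(A)\bigr|\le C\|f\|\{J^+(A)+J^-(A)\}. \tag{3.7}
$$
For $\zeta=\tau$ we have $\omega(f)=\sigma^2$. For $\zeta=B^\delta$ we have $\omega(f)=\mu(\delta)$ and $\|f\|\le C\mu(\delta)$.

Call a block $\Delta$ of length $l$ *good* if the following hold for all intervals $A\subset\Delta$, all levels $\delta$, and all $x,y\in[0,l^2]$:

(G1) $|X(A)|+|\hat\tau(A)|\le l^{11/20}$, and $\tau(\Delta)+\sigma^2l\le l^2$;

(G2) $|\tilde B^\delta(A)|+|\hat B^\delta(A)|\le l^{1/20}(1+\sqrt{\mu(\delta)l})$;

(G3) $|W_\Delta(x)-W_\Delta(y)|\le l^{1/20}(1+|x-y|^{1/2})$.

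Otherwise call it *bad*.

**Lemma 3.2.** *For every $p$, the conditional probability that a block of length $l$ is bad, given its past, is at most $C_pl^{-p}$, uniformly over policies and horizons.*

*Proof.* We may assume that $l$ is large. Consider a martingale with $l$ increments, whose conditional variances are at most $v$ and whose conditional moments of each order are bounded. Rosenthal's inequality (Hall and Heyde (1980, Theorem 2.11)) bounds the $p$th moment of its maximal absolute value by $C_p((vl)^{p/2}+l)$, for $p\ge2$. By Markov's inequality, this maximum exceeds $l^{1/25}(1+\sqrt{vl})$ with probability smaller than any power of $1/l$.

This proves the claim for (G1). It also shows that we may assume $\sum_{t\in\Delta}|\boldsymbol w_t|\le Cl$.

For (G2), the sets $E_\delta$ are nested on each side of $0$. On each side, group the levels according to the value of $\lfloor l\nu(E_\delta)\rfloor$. Let $E'$ and $E''$ be the intersection and the union of the sets in one group, so that $\nu(E''\setminus E')\le1/l$. There are at most $Cl$ such sets. By (3.6), the martingale estimate applies to each of them with $v=C\nu(E)$, and we take a union bound.

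Within a group, $\langle\boldsymbol w_t,\phi\mathbf 1_E\rangle$ is monotone in $E$. Every other term of $\tilde\zeta_t$ and $\hat\zeta_t$ varies by at most $C(1+|\boldsymbol w_t|)/l$. Hence $\tilde B^\delta(A)$ and $\hat B^\delta(A)$ lie between their values for $E'$ and $E''$, up to a constant. This gives (G2) for large $l$.

For (G3), apply Gaussian tail bounds to the increments between integer times and to the oscillations on unit intervals, and take a union bound. ∎

For an integer $m\ge1$, call a block *long* if its length is at least $m$, and *short* otherwise. The long blocks form an interval. The short blocks lie at the two ends and contain at most $Cm$ rounds. Let $\mathcal G_m$ be the event that all long blocks are good, and put
$$
\Gamma_m=m+\sum_{t\text{ in short blocks}}(1+|\boldsymbol w_t|+|\xi_t|).
$$
The Gaussian counterpart of the loss is
$$
\Lambda(\delta)=\max_{0\le s\le T}\{\pm\xi(A_s)-\mu(\delta)s\},\qquad\Lambda=\int_{-b}^b\Lambda(\delta)\,\mathrm d\delta.
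$$

**Lemma 3.3.** *On $\mathcal G_m$, for every policy and every level,*
$$
L(\delta)\ge\Lambda(\delta)-C\{\Gamma_m+\mu(\delta)^{-7/8}\}.
$$
*Under $\pi^*$ we also have $L(\delta)\le\Lambda(\delta)+C\{\Gamma_m+\mu(\delta)^{-7/8}\}$ on $\mathcal G_m$. The constant does not depend on $m$ or $\delta$.*

*Proof.* Write $\mu=\mu(\delta)$, $\Gamma=\Gamma_m$ and $Y'_s=\pm\xi(A_s)-\mu s$. Recall that $\mu\le C$.

*Step 1: crude bounds.* Sum (G1)–(G3) over the long blocks that meet $A_s$, and bound the contribution of the short blocks by $C\Gamma$. The sums over blocks are geometric. With (2.5), we obtain, for every interval $A\subset A_s$,
$$
|X(A)|+|\xi(A)|\le C(\Gamma+s^{11/20}), \tag{3.8}
$$
$$
c\mu s-C(\Gamma+s^{11/20})\le B^\delta(A_s)\le C\mu s+C(\Gamma+s^{11/20}). \tag{3.9}
$$
Choose $C_1$ so large that, for $s\ge C_1\mu^{-5/2}$, the negative drift in $Y_s$ and $Y'_s$ dominates the terms of order $s^{11/20}$. Let $s_0$ be the least $s\ge C_1\mu^{-5/2}$ for which $A_s$ is a union of blocks, and let $s_0=T$ if there is none. Then $s_0\le C\mu^{-5/2}$, and
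$$
Y_s,\,Y'_s\le C\Gamma\qquad\text{for }s>s_0. \tag{3.10}
$$
By (3.8) and (3.10), both $\max_sY_s$ and $\Lambda(\delta)$ are at most $C(\Gamma+\mu^{-3/2})$.

In view of (3.5), we can choose $C_2$ so that $\Lambda(\delta)\le C_2(\Gamma+\mu^{-3/2})$, and so that
$$
L(\delta)\le C_2(\Gamma+\mu^{-3/2}) \tag{3.11}
$$
holds under $\pi^*$. If (3.11) fails under some other policy, then $L(\delta)\ge\Lambda(\delta)$ and there is nothing to prove. We may thus assume (3.11).

*Step 2: a small loss forces balance.* By (3.4), (3.9) and (3.11), we have $J^\pm(A_{s_0})\le C(\Gamma+\mu^{-3/2})$. Then (3.3) and (3.8) give
$$
J^+(A)+J^-(A)\le C(\Gamma+\mu^{-3/2})\qquad\text{for all intervals }A\subset A_{s_0}. \tag{3.12}
$$

*Step 3: approximation.* Let $A$ be an initial segment of a long block $\Delta\subset A_{s_0}$ of length $l$. By (3.7), (G1) and (3.12),
$$
\bigl|\tau(A)-\sigma^2|A|\bigr|\le C(\Gamma+\mu^{-3/2}).
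$$
Now $X(A)=W_\Delta(\tau(A))$ and $\xi(A)=W_\Delta(\sigma^2|A|)$. So (G3) gives
$$
|X(A)-\xi(A)|\le Cl^{1/20}(\Gamma^{1/2}+\mu^{-3/4}).
$$
Every subinterval of $\Delta$ is a difference of two initial segments. Summing over blocks and using $s_0^{1/20}\le C\mu^{-1/8}$, we get
$$
|X(A_s)-\xi(A_s)|\le C(\Gamma+\mu^{-7/8})\qquad\text{for }s\le s_0.
$$
Next apply (3.7) to the part of $A_s$ that lies in long blocks. With (G2) and (3.12), this gives, for $s\le s_0$,
$$
|B^\delta(A_s)-\mu s|\le C\Gamma+Cs_0^{1/20}(1+\sqrt{\mu s_0})+C\mu(\Gamma+\mu^{-3/2})\le C(\Gamma+\mu^{-7/8}).
$$
Thus $|Y_s-Y'_s|\le C(\Gamma+\mu^{-7/8})$ for $s\le s_0$. By (3.10) and $Y_0=Y'_0=0$, the same bound holds for $|\max_sY_s-\Lambda(\delta)|$. Lemma 3.1 completes the proof. ∎

By Assumption 2.2, the error $\mu(\delta)^{-7/8}$ is integrable over the levels.

### 3.3. The Gaussian functional

We need the following description of the greatest convex minorant of a random walk (Abramson *et al.* (2011, Section 2)). Suppose that the walk has $T$ independent increments with a common continuous law. Then the lengths of the faces of the minorant are distributed as the cycle lengths of a uniform permutation of $T$ elements. Given the lengths, the increments of the faces, before they are sorted by slope, are independent. A face of length $k$ has the increment of a $k$-step walk.

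Let $\Lambda_m$ be defined like $\Lambda$, with two changes: only the increments $\xi_t$ in long blocks are used, and the integral is restricted to $|\delta|<1/m$. Thus $\Lambda_m=0$ if there are no long blocks.

**Lemma 3.4.** *Under Assumptions 2.1 and 2.2,*
$$
\tilde{\mathbb E}[\Lambda]=\sum_{k=1}^T\mathbb E\,\psi\Bigl(\frac{\sigma N}{\sqrt k}\Bigr),\qquad
\tilde{\mathbb E}[\mathrm e^{-\Lambda}]\asymp Z_T,\qquad
\tilde{\mathbb E}[\mathrm e^{-\Lambda_m}]\le Cm^6Z_T.
$$

*Proof.* If $\sigma=0$, all three statements are trivial. Otherwise let the convex minorant of the walk with increments $\xi_t$ have faces of lengths $k_i$ and slopes $y_i$. The maximum defining $\Lambda(\delta)$ is attained at a vertex, and
$$
\Lambda(\delta)=\sum_ik_i(\pm y_i-\mu(\delta))^+.
$$
Hence $\Lambda=\sum_ik_i\psi(y_i)$. A uniform permutation has on average $1/k$ cycles of length $k\le T$, which gives the first formula.

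Write $z_T=\tilde{\mathbb E}[\mathrm e^{-\Lambda}]$ and $z_0=1$. The cycle index formula gives
$$
\sum_{T\ge0}z_Tx^T=\exp\Bigl\{\sum_{k\ge1}\frac{a_k}kx^k\Bigr\}. \tag{3.13}
$$
Differentiation yields $Tz_T=\sum_{k=1}^Ta_kz_{T-k}$. By (3.1), $z_T\asymp T^{-1}\sum_{t<T}z_t$.

Let $N_k$ be independent Poisson variables with means $a_k/k$. Then (3.13) also gives
$$
\sum_{t<T}z_t=\exp\Bigl\{\sum_{k<T}\frac{a_k}k\Bigr\}\,\mathbb P\Bigl(\sum_{k<T}kN_k<T\Bigr).
$$
The last probability is bounded away from zero. Indeed, with probability at least $c$, all $N_k$ with $T/2<k<T$ vanish, and the remaining sum has mean at most $T/2$. Thus $z_T\asymp Z_T$. The definition of $Z_T$ now shows that
$$
z_{T-i}\le C(1+i)Z_T\qquad\text{for }0\le i\le T. \tag{3.14}
$$

Restricting the levels to $|\delta|<1/m$ does not change $\psi(y)$ when $|y|\le c_0/m$. It therefore replaces $a_k$ by a number at most $a_k+2\vartheta^k$, where $\vartheta=\exp\{-c_0^2/(2\sigma^2m^2)\}$. Coefficient by coefficient, the new generating function is at most (3.13) multiplied by $(1-\vartheta x)^{-2}$. The long blocks contain all but at most $Cm$ rounds. So (3.14) gives
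$$
\tilde{\mathbb E}[\mathrm e^{-\Lambda_m}]\le CZ_T\sum_{i\ge0}(i+1)(i+m)\vartheta^i\le Cm^6Z_T.\qquad∎
$$

### 3.4. Proofs of the theorems

*Proof of Theorem 3.1.* Deleting the short blocks increases $\Lambda(\delta)$ by at most $C\Gamma_m$. Integrate this fact and Lemma 3.3 over $|\delta|<1/m$. Since $L(\delta)$ and $\Lambda(\delta)$ are nonnegative and $\Gamma_m\ge m$, there is a constant $C_3$ such that the variable
$$
U_m=\exp\{-\Lambda_m+C_3\Gamma_m/m\}
$$
satisfies, for every policy,
$$
\mathrm e^{-\Lambda}\le U_m\ \text{ always},\qquad\mathrm e^{-L}\le U_m\ \text{ on }\mathcal G_m. \tag{3.15}
$$

Let $\mathbb P^{(m)}$ be the probability whose density with respect to $\tilde{\mathbb P}$ is proportional to $\mathrm e^{-\Lambda_m}$. This density depends only on the Brownian motions of the long blocks. If a short block precedes the long ones, then it and its past are independent of the density. If it follows them, then the density is determined by its past. In both cases its conditional law given its past is the same under $\mathbb P^{(m)}$ as under $\tilde{\mathbb P}$.

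Lemma 3.2 therefore holds for short blocks under $\mathbb P^{(m)}$. Moreover, the sum in $\Gamma_m$ has at most $Cm$ terms, each with bounded exponential moments of every order. By convexity, $\mathbb E^{(m)}[\mathrm e^{2C_3\Gamma_m/m}]\le C$. The Cauchy–Schwarz inequality and Lemma 3.4 now give, for any event $\mathcal E$,
$$
\tilde{\mathbb E}[U_m;\mathcal E]\le Cm^6Z_T\,\mathbb P^{(m)}(\mathcal E)^{1/2}. \tag{3.16}
$$
In particular, taking $m=|\Delta|+1$ and $p=14$ in Lemma 3.2,
$$
\tilde{\mathbb E}[U_{|\Delta|+1};\Delta\text{ bad}]\le CZ_T/|\Delta|. \tag{3.17}
$$

For the upper bound, consider any policy. If no block is bad, then $\mathcal G_1$ holds. Otherwise $\mathcal G_{|\Delta|+1}$ holds for a longest bad block $\Delta$. By (3.15)–(3.17),
$$
\tilde{\mathbb E}_\pi[\mathrm e^{-L}]\le\tilde{\mathbb E}[U_1]+\sum_\Delta\tilde{\mathbb E}[U_{|\Delta|+1};\Delta\text{ bad}]\le CZ_T.
$$

For the lower bound, use $\pi^*$. By (3.15) and (3.17),
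$$
\tilde{\mathbb E}[\mathrm e^{-\Lambda};\mathcal G_m^{\mathrm c}]\le\sum_{|\Delta|\ge m}\frac{CZ_T}{|\Delta|}\le\frac{CZ_T}m.
$$
Since $z_T\asymp Z_T$, we can fix $m$, independent of $T$, so that this is at most $z_T/4$. By (3.15), (3.16) and Markov's inequality, we can then fix $x$, also independent of $T$, so that
$$
\tilde{\mathbb E}[\mathrm e^{-\Lambda};\Gamma_m>x]\le z_T/4.
$$
On $\mathcal G_m\cap\{\Gamma_m\le x\}$, integrating Lemma 3.3 over all levels gives $L\le\Lambda+C(x+1)$. Hence
$$
\tilde{\mathbb E}_{\pi^*}[\mathrm e^{-L}]\ge\mathrm e^{-C(x+1)}z_T/2\ge cZ_T.
$$
The theorem follows from (3.2). ∎

*Proof of Theorem 3.2.* Let $M$ be one plus the length of the longest bad block, with $M=1$ if no block is bad. Then $\mathcal G_M$ holds. We have $\tilde{\mathbb E}[\Gamma_m^2]\le Cm^2$. So the Cauchy–Schwarz inequality and Lemma 3.2, with $p=4$, give
$$
\tilde{\mathbb E}[\Gamma_M]\le1+\sum_\Delta\tilde{\mathbb E}[\Gamma_{|\Delta|+1};\Delta\text{ bad}]\le1+C\sum_\Delta\frac1{|\Delta|}\le C.
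$$
Integrate Lemma 3.3 over all levels and take expectations. This gives $\tilde{\mathbb E}_\pi[L]\ge\tilde{\mathbb E}[\Lambda]-C$ for every policy, and $\tilde{\mathbb E}_{\pi^*}[L]\le\tilde{\mathbb E}[\Lambda]+C$. Now use (3.2) and Lemma 3.4. ∎

**Remark 3.1.** Both theorems remain true for a fixed number $k\le|\boldsymbol n_0|$ of servers, with constants depending on $k$. Here $k$ of the arms present are operated in each period, $T$ counts individual operations, and all durations are added. Every such policy is a single-server policy, so the upper bounds apply.

The only property of $\pi^*$ used above was (3.5). It also holds for the rule that operates the $k$ arms of largest index. In the proof of Lemma 3.1, take the start of the last period in which an arm outside $H_\delta$ is operated. Fewer than $k$ arms of $H_\delta$ are present at that time, so the same balance adds at most $2k\|\phi\|$ to the constant.

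**Remark 3.2.** Under Assumption 2.1 alone, (3.5) and Doob's inequality give $\tilde{\mathbb E}_{\pi^*}[L]\le C\sqrt T$. Since $L\ge0$, it follows from (3.2) and Jensen's inequality that $\pi^*$ still attains the optimal growth rate $\rho$, or the optimal average reward $\lambda$. We do not prove the finer bounds without Assumption 2.2.

## 4. Growth exponents and generalized branching bandit problems

### 4.1. Exponents and discounted rewards

**Corollary 4.1.** *Let Assumptions 2.1 and 2.2 hold. Suppose that, for some $c_+,c_-,\varepsilon>0$,*
$$
\mu(\pm\delta)=c_\pm\delta+O(\delta^{1+\varepsilon})\qquad\text{as }\delta\downarrow0. \tag{4.1}
$$
*Then the optimal value is of exact order $\rho^TT^{-\gamma}$ in the growth problem, and equals $\lambda T-\kappa\log T+O(1)$ in the additive problem, where*
$$
\gamma=1-\frac12\Bigl(1+\frac{\sigma^2}{c_+}\Bigr)^{-1/2}-\frac12\Bigl(1+\frac{\sigma^2}{c_-}\Bigr)^{-1/2},
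\qquad
\kappa=\frac{\sigma^2}4\Bigl(\frac1{c_+}+\frac1{c_-}\Bigr).
$$
*The critical index rule attains these expressions.*

*Proof.* By (4.1) and Assumption 2.2, $\psi(y)=y^2/(2c_{\operatorname{sgn}y})+O(|y|^{2+\varepsilon})$ for all $y\ne0$. Hence
$$
a_k=1-\gamma+O(k^{-\varepsilon/2}),\qquad\mathbb E\,\psi(\sigma N/\sqrt k)=\kappa/k+O(k^{-1-\varepsilon/2}).
$$
Apply Theorems 3.1 and 3.2. ∎

If $S$ is finite and Assumption 2.2 holds, then $\mu$ is bounded away from zero. So $\psi$ vanishes near $0$, and neither correction appears. With a continuum of types they appear already in the simplest model.

**Example 4.1.** Let $S=[0,1]$, and let each operation produce two independent uniform descendants. Take
$$
V(u)=1-\frac{\theta u}{\log(1/\beta)},\qquad\theta>0,
$$
so that $\beta^{V(u)}=\beta\mathrm e^{\theta u}$. Durations are negative for large $u$ when $\theta>\log(1/\beta)$.

Let $x\in(0,1)$ solve $\mathrm e^{\theta(1-x)}=1+\theta x$, and put $h(u)=\theta(u-x)$. Then $\int_0^1\mathrm e^{h^+}=2x$. Under the tilted law the two descendants are independent, and each has $h>0$ with probability $1/2$. Thus (2.3) holds, with $\phi=1$, $\sigma^2=1/2$ and $c_\pm=1/(\theta x)$. We obtain
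$$
\rho=4\beta x^2\mathrm e^{\theta x},\qquad\gamma=1-\Bigl(1+\frac{\theta x}2\Bigr)^{-1/2}.
$$
Since $\theta=\theta x+\log(1+\theta x)$, the product $\theta x$ ranges over $(0,\infty)$ as $\theta$ does. Every $\gamma\in(0,1)$ therefore occurs.

In the additive problem with $R(u)=u$, we have $h(u)=u-1/2$, $\sigma^2=1/2$ and $c_\pm=2$. The optimal reward is
$$
\tfrac34T-\tfrac18\log T+O(1).
$$

Because $\pi^*$ does not depend on the horizon, it also serves when the rounds are weighted.

**Corollary 4.2.** *Let Assumptions 2.1 and 2.2 hold.*

(i) *In the growth problem, suppose that $\inf R>0$. There is a constant $C$ such that, for all weights $\eta_t\ge0$,*
$$
\sup_\pi\mathbb E_\pi\Bigl[\sum_{t\ge1}\eta_t\beta^{D_{t-1}}R(u_t)\Bigr]\le C\,\mathbb E_{\pi^*}\Bigl[\sum_{t\ge1}\eta_t\beta^{D_{t-1}}R(u_t)\Bigr].
$$
*The infinite-horizon value, with $\eta_t\equiv1$, is finite if and only if $\rho<1$.*

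(ii) *In the additive problem, there is a constant $C$ such that, for all summable weights $1\ge\eta_1\ge\eta_2\ge\dots\ge0$, the rule $\pi^*$ maximizes $\mathbb E_\pi[\sum_t\eta_tR(u_t)]$ to within $C$.*

*Proof.* For (i), apply Theorem 3.1 to each term. When $\eta_t\equiv1$, the value is of order $\sum_T\rho^TZ_T$. We have $c/T\le Z_T\le1$ for $T\ge1$, so this sum is finite exactly when $\rho<1$. For (ii), write
$$
\sum_t\eta_tR(u_t)=\sum_T(\eta_T-\eta_{T+1})\sum_{t\le T}R(u_t)
$$
and apply Theorem 3.2. ∎

The exponent also describes how the infinite-horizon problem breaks down. Adding a constant to all durations multiplies $\rho$ by a constant, and leaves $h$ and $\phi$ unchanged. Under the conditions of Corollaries 4.1 and 4.2(i), the optimal discounted reward along this family is of order $(1-\rho)^{\gamma-1}$ as $\rho\uparrow1$.

### 4.2. Generalized branching bandit problem

In the branching version of Nash's model, an idle arm of type $v$ multiplies the current reward by $q(v)>0$. The reward in round $t$ is
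$$
\beta^{t-1}\frac{R(u_t)}{q(u_t)}\prod_{v\in\boldsymbol n_{t-1}}q(v). \tag{4.2}
$$
As in Wu and Zhou (2013, Section 4.2), define durations by
$$
\beta^V=\frac\beta{q(u)}\prod_{v\in\boldsymbol w}q(v).
$$
Let $\pi^*$ be the critical index rule of the resulting growth problem.

**Theorem 4.1.** *Let $S=[0,1]^d$. Suppose that the laws $\mathbb P_u(\boldsymbol w\in\cdot\,)$ satisfy Assumption 2.1 with Lebesgue measure, and the Lipschitz condition on densities in Proposition 2.2. Let $q$ be Lipschitz and strictly positive, and let $0<\inf R\le\sup R<\infty$. Then there is a constant $C$ such that, for every $T$, no policy earns more than $C$ times the expected total of the rewards (4.2) earned by $\pi^*$ in $T$ rounds. The infinite-horizon value is finite if and only if $\rho<1$.*

*Proof.* The reward (4.2) equals $\beta^{D_{t-1}}R(u_t)/q(u_t)$ multiplied by the constant $\prod_{v\in\boldsymbol n_0}q(v)$.

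On $\{|\boldsymbol w|=k\}$, the density of $Q_u$ is that of $\mathbb P_u$ multiplied by $\beta^V$. This factor lies between $C^{-k}$ and $C^k$, and is Lipschitz in $u$ with constant at most $C^k$. So condition (c) and the Lipschitz condition pass to $Q_u$.

By (c), the multisets of size greater than a sufficiently large constant account for at most half of the lower bounds in (a) and (b). Those bounds therefore pass to $Q_u$ as well. Proposition 2.2 gives Assumption 2.2, and Corollary 4.2(i) applies. ∎
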